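# Non-Axiomatizable Logics of Knowledge and Effort in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the logic of knowledge and effort on subset spaces whose states of knowledge are measurements in $\mathbb R^n$, $n\ge2$. Suppose the measurements form a basis of convex open sets, each of which can be slightly sharpened, as boxes, balls and polytopes can. We prove that the valid formulas are then not recursively enumerable. For open boxes, validity is $\Pi^2_1$-complete, and there is a formula that is satisfiable exactly when the continuum hypothesis holds. Non-enumerability and $\Pi^2_1$-completeness persist if unions of at most $k$ measurements are admitted, for any fixed $k$. By contrast, admitting all finite unions, or passing to the generated topology as Bjorndahl does to interpret public announcements, gives a known decidable logic.

## 1 Introduction

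A measurement confines a quantity to a set of possible values, and a better measurement confines it to a smaller set. Subset space semantics (Moss and Parikh, 1992; Dabrowski et al., 1996) turns this into a logic with two modalities. *Knowledge* quantifies over the values that the current measurement leaves open, and *effort* quantifies over better measurements.

This logic is well understood on several abstract classes of spaces. It is EXPSPACE-complete on the class of all subset spaces (Hertling and Krommes, 2019), axiomatizable on directed spaces (Weiss and Parikh, 2002), and axiomatizable and decidable on topological spaces (Georgatos, 1994; Dabrowski et al., 1996). The examples that motivate it, however, are particular spaces, in which measurements are intervals, boxes or balls.

Bjorndahl (2018) starts from such an example: a probe lands in a room and reports an open rectangle containing its position. He argues that, to interpret public announcements by shrinking the state of knowledge as Wáng and Ågotnes (2013) do, one must replace the rectangles by the topology they generate. He then asks how effort is related to announcements, and how knowability by effort is related to the topological interior. On topological spaces there is a tidy answer. Following work of van Ditmarsch et al. (2014), Baltag et al. (2017) showed that effort there amounts to an arbitrary announcement and can be eliminated in favor of the interior modality.

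In this article I show that the situation is entirely different before one passes to the topology. In every dimension $n\ge2$:

1. If the measurements form a basis of convex open sets and can be slightly sharpened, the logic of knowledge and effort is not recursively enumerable (Theorem 1). The same holds for unions of at most $k$ measurements, for each fixed $k$. It already holds for the language of knowledge and knowability by effort.
2. If we consider only what is true before any measurement is made, convexity and sharpening are unnecessary. Any basis of bounded connected open subsets of $\mathbb R^n$ gives a non-enumerable theory (Theorem 2).
3. For boxes, and so for Bjorndahl's room, validity is $\Pi^2_1$-complete (Theorem 3). The validity of one particular formula is independent of ZFC, if ZFC is consistent.

To my knowledge, no undecidability result was previously available for this logic on any of these spaces. The closest results concern other spatial languages. The undecidable logics of intervals and regions of Halpern and Shoham (1991) and Lutz and Wolter (2006) allow arbitrary valuations on regions and have modalities that move to larger or adjacent regions. Here primitive propositions are sets of points, and a region can only shrink. Kontchakov et al. (2013) prove undecidability results over Euclidean spaces for languages with an explicit connectedness predicate, which our language lacks.

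Section 2 reviews the semantics. Section 3 introduces measurement spaces and records the decidability results that follow from the literature. Section 4 contains the main proofs, and Section 5 discusses consequences and open questions.

## 2 Preliminaries

### 2.1 Subset Space Semantics

A **subset space** $(X,\mathcal S)$ consists of a nonempty set $X$ and a collection $\mathcal S$ of its subsets. The nonempty members of $\mathcal S$ are called **ranges**. The language $\mathcal L$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K\varphi\mid\Diamond\varphi .$$
A valuation $v$ assigns a subset of $X$ to each primitive proposition. Formulas are evaluated at **scenarios** $(x,U)$, where $x\in U\in\mathcal S$. The Boolean clauses are as usual, and
$$
\begin{array}{lll}
(x,U)\models p&\text{iff}&x\in v(p),\\
(x,U)\models K\varphi&\text{iff}&(y,U)\models\varphi\text{ for all }y\in U,\\
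(x,U)\models\Diamond\varphi&\text{iff}&(x,V)\models\varphi\text{ for some }V\in\mathcal S\text{ with }x\in V\subseteq U.
\end{array}
$$
We write $L=\neg K\neg$, $\Box=\neg\Diamond\neg$ and $\boxtimes=K\Box$. Thus $\boxtimes\varphi$ holds at $(x,U)$ iff $\varphi$ holds at every scenario whose range is contained in $U$.

A formula is **satisfiable** in $(X,\mathcal S)$ if it holds at some scenario under some valuation. The **logic** $\mathrm{Log}(X,\mathcal S)$ is the set of formulas that hold at all scenarios under all valuations. The formulas valid on all topological spaces form the system called *topologic*.

A **range formula** is a Boolean combination of formulas $K\varphi$. Its truth does not depend on the point, so we may say that a range satisfies it.

### 2.2 Two Notions of Knowability

The formula $\Diamond K\varphi$ says that $\varphi$ can come to be known by effort. Let $\mathcal L_{\Diamond K}$ be the fragment of $\mathcal L$ in which $\Diamond$ is applied only to range formulas. A range formula $\theta$ is equivalent to $K\theta$, so this is in effect the language with the two operators $K$ and $\Diamond K$.

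The second notion is Bjorndahl's precondition for announcements:
$$(x,U)\models\mathsf{int}(\varphi)\quad\text{iff}\quad x\text{ is in the interior of }\{y\in U:(y,U)\models\varphi\},$$
where the interior is taken in the topology $\mathcal T(\mathcal S)$ generated by $\mathcal S$. We write $\mathcal{EL}_{\mathsf{int}}$ for the language with the operators $K$ and $\mathsf{int}$.

## 3 Measurement Spaces

### 3.1 Motivation

Effort can detect the shape of measurements. Bjorndahl's example shows how.

**Example 1 (The Target and the Wall).** A rectangular room $X$ contains a target $v(t)$ and a closed wall $v(w)$. Consider the formula
$$\Diamond(Lt\wedge K\neg w),$$
which says that some measurement rules out the wall without ruling out the target.

If the ranges are all the convex open subsets of $X$, this holds at $(x,X)$ iff some segment from $x$ to the target misses the wall. So it defines the points from which the target is visible. If the ranges are the open rectangles, it holds iff the closed rectangle spanned by $x$ and some target point misses the wall.

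If the ranges are all the open sets, a range can combine a neighborhood of $x$ with a separate neighborhood of a target point. The formula is then equivalent to $\mathsf{int}(\neg w)\wedge L(t\wedge\mathsf{int}(\neg w))$, and the wall casts no shadow. ∎

Shrinking the range can hide part of the target and so move the shadow. This is the mechanism behind Theorem 3.

### 3.2 Formal Definitions

Write $V\Subset U$ if the closure of $V$ in $\mathbb R^n$ is a compact subset of $U$. A **measurement space of dimension $n$** is a subset space $(X,\mathcal S)$ such that $X$ is a connected open subset of $\mathbb R^n$, $\mathcal S$ is a basis for its Euclidean topology, and every range $U\neq X$ is

- **convex**, and
- **sharpenable**: for each finite $F\subseteq U$ there is a range $V$ with $F\subseteq V\Subset U$.

For example, take any nonempty family of nonempty bounded convex open sets that is closed under translations and positive dilations. Its members contained in $X$ form a measurement space, with or without $X$ added. This covers the balls of any norm, ellipsoids, polytopes, and all bounded convex open sets. Boxes with rational corners give another example.

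The **box space** $(X,\mathcal B)$ of dimension $n$ has as its ranges all products of open intervals contained in $X=(-10,10)^n$. The choice of $X$ is immaterial: all bounded open boxes are isomorphic by rescaling the axes, and truth at $(x,U)$ depends only on what lies inside $U$.

Let $\mathcal S_k$ consist of the unions of at most $k$ ranges, and $\mathcal S_\omega$ of all finite unions of ranges. The next proposition collects consequences of known results, for comparison.

**Proposition 1.** *Let $(X,\mathcal S)$ be a measurement space of dimension $n\ge1$.*

*(a) The set of $\mathcal{EL}_{\mathsf{int}}$ formulas valid on $(X,\mathcal S)$ is decidable.*

*(b) $\mathrm{Log}(X,\mathcal S_\omega)$ and $\mathrm{Log}(X,\mathcal T(\mathcal S))$ both equal topologic, and so are decidable.*

*(c) For the box space of dimension $1$, each $\mathrm{Log}(X,\mathcal B_k)$ is decidable.*

*Proof.* (a) Inside a range $U$, $K$ is the universal modality and $\mathsf{int}$ is the interior operator of $U$. Each range is a connected separable metric space without isolated points. All such spaces have the same decidable logic in this language (Shehtman, 1999).

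(b) Georgatos (1994, Corollary 18, Theorems 22 and 24) proved that truth over a basis closed under finite unions agrees with truth over the topology, and that topologic has the finite model property and is decidable. So it suffices to show that a formula true at $(z,F)$, where $F$ is a finite topological space, can be satisfied over $\mathcal T(\mathcal S)$ at a range in $\mathcal S_\omega$.

By McKinsey and Tarski (1944), the least neighborhood of each point of $F$ is an open continuous image of any nonempty open subset of $\mathbb R^n$. Combining such maps on disjoint ranges gives an open continuous surjection $g:U\to F$ with $U\in\mathcal S_\omega$. Pull the valuation back along $g$. By induction, $(x,V)$ and $(g(x),g(V))$ satisfy the same formulas for all open $V\subseteq U$. In the step for $\Diamond$, an open $V'\subseteq g(V)$ is the image of $V\cap g^{-1}(V')$.

(c) A range is described by $2k$ endpoints, so formulas translate into first-order logic over $(\mathbb R,<)$ with unary predicates. Validity under all interpretations of these predicates is decidable (Burgess and Gurevich, 1985). ∎

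## 4 Technical Results

### 4.1 Bounded Unions

We first show that a bounded number of unions makes no difference. The idea is to use up $k-1$ of the available pieces on regions that play no other role.

**Lemma 1.** *For each $k\ge2$ there is a computable map $\varphi\mapsto\varphi^{(k)}$, preserving $\mathcal L_{\Diamond K}$, such that for every measurement space $(X,\mathcal S)$:*

*(a) if $\varphi^{(k)}$ is satisfiable in $(X,\mathcal S_k)$, then $\varphi$ is satisfiable in $(X,\mathcal S)$;*

*(b) if $\varphi$ is satisfiable in $(X,\mathcal S)$ at a range $U_1\Subset X$, then $\varphi^{(k)}$ is satisfiable in $(X,\mathcal S_k)$.*

*Proof.* Take fresh letters $a_1,\dots,a_k$, and put
$$A=\bigwedge_iLa_i,\qquad \mathsf{Split}=A\wedge K\bigvee_i\Diamond K\Big(a_i\wedge\bigwedge_{j\ne i}\neg a_j\Big).$$
A range $U\in\mathcal S_k$ satisfies $\mathsf{Split}$ iff the sets $U_i=U\cap v(a_i)$ partition it into $k$ nonempty open sets.

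Suppose it does, and let $V\in\mathcal S_k$ be a subset of $U$ satisfying $A$. Members of $\mathcal S$ are connected, so each of the at most $k$ pieces of $V$ lies in a single $U_i$. Hence exactly one piece lies in each $U_i$, and $V\cap U_1\in\mathcal S$. Replacing this piece by any smaller range of $\mathcal S$ gives another such $V$.

Define $\varphi'$ by fixing letters, commuting with the Boolean connectives, and setting
$$(K\psi)'=K(a_1\to\psi'),\qquad(\Diamond\psi)'=\Diamond(A\wedge\psi').$$
By induction, for $V$ as above and $x\in V\cap U_1$, we have $(x,V)\models\varphi'$ over $\mathcal S_k$ iff $(x,V\cap U_1)\models\varphi$ over $\mathcal S$.

Let $\varphi^{(k)}=\mathsf{Split}\wedge a_1\wedge\varphi'$. Part (a) follows by taking $V=U$. For (b), choose disjoint ranges $U_2,\dots,U_k$ outside the closure of $U_1$ and let $v(a_i)=U_i$. ∎

### 4.2 Measurements of Arbitrary Shape

We reduce from the word problem for groups. A formula will describe a map from a range to a simplicial complex, together with an endless walk whose image goes round and round a given loop. If the range is simply connected and the walk stays in a compact part of it, the loop must have finite order.

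Fix a finitely presented torsion-free group $G$ with unsolvable word problem. Collins and Miller (1999) construct one, of cohomological dimension $2$. The words $\gamma$ with $\gamma\neq1$ in $G$ do not form a recursively enumerable set.

From a word $\gamma$ we can compute a finite connected simplicial complex $Y$ with $\pi_1(Y)\cong G$, and three pairwise adjacent vertices $a,b,c$ such that the loop $abca$ represents $\gamma$. To do so, add a generator $t$ and the relation $t=\gamma$, and form the presentation complex. Cut each generating loop into three edges. Triangulate each 2-cell using a ring of new vertices and a new central vertex. Then take $abca$ to be the loop of $t$.

Recall that the *open star* of a vertex is the set of points whose barycentric coordinate at that vertex is positive. Open stars have a common point iff their vertices span a simplex.

Let $M\ge1$, and let $y_0,y_1,\dots$ be the sequence of period $3M$ that begins with $M$ copies of $a$, then $M$ of $b$, then $M$ of $c$. We use a letter $p_y$ for each vertex $y$ of $Y$, and letters $c_j$ with $j$ read modulo $3M$. Define
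$$
\begin{aligned}
\mathsf{Cover}&=K\bigvee_yp_y\;\wedge\;\bigwedge_yK(p_y\to\Diamond Kp_y)\;\wedge\;\bigwedge_{N}K\neg\bigwedge_{y\in N}p_y,\\
\mathsf{Walk}&=Lc_0\;\wedge\bigwedge_{j<3M}K\big(c_j\to\Diamond(Kp_{y_j}\wedge Lc_{j+1})\big),
\end{aligned}
$$
where $N$ runs over the nonempty sets of vertices that do not span a simplex.

**Lemma 2.** *Let all ranges be connected open subsets of $\mathbb R^n$. Suppose that a simply connected range $U$ satisfies $\mathsf{Cover}$ and that a range $V\Subset U$ satisfies $\mathsf{Walk}$. Then $\gamma=1$.*

*Proof.* The sets $P_y=U\cap v(p_y)$ form an open cover of $U$, and for each $x\in U$ the vertices $y$ with $x\in P_y$ span a simplex. Let $f(x)\in Y$ have barycentric coordinates proportional to $\min(1,\operatorname{dist}(x,\mathbb R^n\setminus P_y))$. Then $f:U\to Y$ is continuous and maps $P_y$ into the open star of $y$.

Since $U$ is simply connected, $f$ lifts to a map $\tilde f$ into the universal cover $\tilde Y$. This cover is a simplicial complex. In it, the preimage of the open star of $y$ is the disjoint union of the open stars of the vertices above $y$.

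Applying $\mathsf{Walk}$ repeatedly, we obtain points $x_j\in V\cap v(c_j)$ and ranges $V_j$, for all $j\in\mathbb N$, with
$$x_j,x_{j+1}\in V_j\subseteq V\cap P_{y_j}.$$
As $V_j$ is connected, $\tilde f(V_j)$ lies in the open star of a single vertex $\tilde y_j$ above $y_j$. The open stars of $\tilde y_j$ and $\tilde y_{j+1}$ share the point $\tilde f(x_{j+1})$. So these vertices are equal when $y_j=y_{j+1}$, and adjacent otherwise. The sequence $(\tilde y_j)$ therefore traces a lift of the loop $abca$, repeated forever.

The compact set $\tilde f(\overline V)$ lies in a finite subcomplex. This subcomplex meets the open star of each $\tilde y_j$ and hence contains $\tilde y_j$. Thus $\tilde y_{3Mi}=\tilde y_{3Mi'}$ for some $i<i'$, which gives $\gamma^{i'-i}=1$. Since $G$ is torsion-free, $\gamma=1$. ∎

**Lemma 3.** *Let $\mathcal S$ be a basis for an open set $X\subseteq\mathbb R^n$, where $n\ge2$, and let $B\subseteq X$ be an open ball. There is an $M$, independent of $\gamma$, with the following property. If $\gamma=1$, then under some valuation every range satisfies $\mathsf{Cover}$ and every range containing $B$ satisfies $\mathsf{Walk}$.*

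*Proof.* Choose coordinates so that $B$ has center $0$ and radius $3$. Write $z(x)=(x_1,x_2)$. Assign the angles $\pi/3,\pi,5\pi/3$ to $a,b,c$. For each of these three vertices $y$, let $O_y$ be the open set of points $x\in B$ such that $|z(x)|>1$ and the angle of $z(x)$ differs from that of $y$ by less than $2\pi/3$.

Cut the circle of radius $2$ in the $(x_1,x_2)$-plane at the angles $0,2\pi/3,4\pi/3$. The three closed arcs lie in $O_a,O_b,O_c$ respectively. Each is compact and is covered by ranges contained in the corresponding $O_y$. Let $x^{(j)}$ be the point of the circle at angle $2\pi j/(3M)$. By the Lebesgue number lemma, for large $M$ there are ranges $V_j$ with
$$x^{(j)},x^{(j+1)}\in V_j\subseteq O_{y_j}.$$
Fix such an $M$. Nothing so far depends on $\gamma$.

Let $h$ be a homeomorphism from the unit circle onto the loop $abca$ that sends the three assigned angles to $a,b,c$. If $\gamma=1$, then $h$ extends to a continuous map from the unit disc to $Y$. Extend it to the plane by $h(z)=h(z/|z|)$ for $|z|\ge1$.

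Let $v(p_y)$ consist of the $x\in X$ such that $h(z(x))$ lies in the open star of $y$, and let $v(c_j)=\{x^{(j)}\}$. Every range then satisfies $\mathsf{Cover}$. Moreover $O_y\subseteq v(p_y)$ for $y\in\{a,b,c\}$, so the ranges $V_j$ witness $\mathsf{Walk}$ in every range containing $B$. ∎

It remains to secure the hypothesis $V\Subset U$ of Lemma 2. This needs care, because a formula evaluated in $U$ has no access to the boundary of $U$. We require $\mathsf{Walk}$ to hold in *every* range that meets certain marked sets. Convexity makes this requirement consistent, and sharpening then supplies $V$.

**Theorem 1.** *Let $(X,\mathcal S)$ be a measurement space of dimension $n\ge2$, and let $k\ge1$ be finite. Then $\mathrm{Log}(X,\mathcal S_k)\cap\mathcal L_{\Diamond K}$ is not recursively enumerable. In particular, $\mathrm{Log}(X,\mathcal S_k)$ has no recursive axiomatization.*

*Proof.* Choose ranges $U^*\Subset U^{**}\Subset X$, affinely independent points $z_0,\dots,z_n\in U^*$, and an open ball $B$ inside their convex hull. Fix $M$ by Lemma 3. With fresh letters $r,e_0,\dots,e_n$, put $\mathsf{Span}=\bigwedge_lLe_l$ and
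$$\psi_\gamma=Lr\wedge\Diamond\big(K\neg r\wedge\mathsf{Cover}\wedge\mathsf{Span}\wedge\boxtimes(\mathsf{Span}\to\mathsf{Walk})\big).$$
This formula belongs to $\mathcal L_{\Diamond K}$. It is computable from $\gamma$, since $n$ and $M$ are constants.

Suppose $\psi_\gamma$ is satisfied in $(X,\mathcal S)$, and let $U$ witness the displayed $\Diamond$. Then $U$ omits a point of $v(r)$, so $U\ne X$. Hence $U$ is sharpenable and convex, and in particular simply connected. Choose a point of $U\cap v(e_l)$ for each $l$, and a range $V\Subset U$ containing these points. Then $V$ satisfies $\mathsf{Span}$, and therefore $\mathsf{Walk}$. Lemma 2 gives $\gamma=1$.

Conversely, suppose $\gamma=1$. Extend the valuation of Lemma 3 by $v(e_l)=\{z_l\}$ and $v(r)=X\setminus U^*$. A range inside $U^*$ that satisfies $\mathsf{Span}$ is convex, so it contains $B$ and satisfies $\mathsf{Walk}$. Thus $(z_0,U^{**})\models\psi_\gamma$.

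We have shown that $\gamma\ne1$ iff $\neg\psi_\gamma\in\mathrm{Log}(X,\mathcal S)$. For $k\ge2$, Lemma 1 shows that $\gamma\neq1$ iff $\neg(\psi_\gamma^{(k)})\in\mathrm{Log}(X,\mathcal S_k)$. ∎

If formulas are evaluated before any measurement has been made, the hypotheses can be weakened considerably.

**Theorem 2.** *Let $X\subseteq\mathbb R^n$ be open and simply connected, where $n\ge2$. Let $\mathcal S$ consist of $X$ together with any basis of connected open sets $V\Subset X$. Then the set of $\mathcal L_{\Diamond K}$ formulas true at every scenario $(x,X)$ under every valuation is not recursively enumerable.*

*Proof.* Fix a range $V^*\neq X$, a ball $B\subseteq V^*$, and $M$ as in Lemma 3. Consider
$$\mathsf{Cover}\wedge Lr\wedge\Diamond(K\neg r\wedge\mathsf{Walk}).$$
If this holds at some $(x,X)$, then a range $V\ne X$ satisfies $\mathsf{Walk}$, and Lemma 2 gives $\gamma=1$. If $\gamma=1$, take the valuation of Lemma 3 with $v(r)=X\setminus V^*$. The formula then holds at $(x,X)$ for every $x\in V^*$. ∎

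### 4.3 The Logic of Boxes

A **$\Sigma^2_1$ statement** asserts that there exist relations on $\mathbb R$ satisfying a given first-order sentence over $(\mathbb R,+,\cdot,<,\mathbb N)$. These are the existential statements of third-order arithmetic, and their negations are the $\Pi^2_1$ statements. A set is **$\Pi^2_1$-complete** if it is many-one equivalent to the set of true $\Pi^2_1$ statements.

**Theorem 3.** *For the box space of any dimension $n\ge2$ and any finite $k\ge1$, the logic $\mathrm{Log}(X,\mathcal B_k)$ is $\Pi^2_1$-complete.*

We will make a scenario hold three first-order variables, two in the position of the range and one in the point. The connectedness of a box will force the domain of these variables to be the real line. Until the final proof we work in $(X,\mathcal B)$.

#### Three variables

The first step is standard. It combines the coding of tuples by projections (Tarski and Givant, 1987) with Scott's normal form.

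Call a first-order sentence **normal** if it uses only binary predicates, among them $<$ and $=$, and is a conjunction of sentences
$$\forall v_1\forall v_2\forall v_3\,\chi\qquad\text{and}\qquad\forall v_1\forall v_2\exists v_3\,\chi,$$
where each $\chi$ is quantifier-free and no atom repeats a variable.

**Lemma 4.** *From a first-order sentence $\tau$ whose signature includes $<$, one can compute a normal sentence $\sigma$ such that:*

*(a) if $(D,<)$ expands to a model of $\sigma$, it expands to a model of $\tau$;*

*(b) for infinite $D$, the converse holds.*

*Proof.* We may assume that $\tau$ is relational, with variables $y_1,\dots,y_m$. Introduce binary predicates and say that they are the graphs of functions $f_1,\dots,f_m$. The conditions $f_l(z)=f_{l'}(z')$ and $f_l(z)<f_{l'}(z)$ can be written with three variables. So can the relation $z\sim_lz'$, which says that $f_j(z)=f_j(z')$ for all $j\ne l$. The axioms
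$$\forall z\forall y\exists z'\,(f_l(z')=y\wedge z\sim_lz')\qquad(l\le m)$$
say that $(f_1,\dots,f_m)$ maps $D$ onto $D^m$. This can be arranged on any infinite $D$.

For each subformula $\psi$ of $\tau$, introduce a unary predicate $Q_\psi$, meaning that $\psi$ holds of the tuple coded by its argument. Add the Boolean truth conditions and
$$Q_{\exists y_l\psi}(z)\leftrightarrow\exists z'(z\sim_lz'\wedge Q_\psi(z')).$$
For atoms built from $<$ or $=$, define $Q_\psi$ directly. For any two atoms $\psi,\psi'$ with the same other predicate, possibly identical, require $Q_\psi(z)\leftrightarrow Q_{\psi'}(z')$ whenever corresponding arguments have equal values. Finally add $\forall z\,Q_\tau(z)$. By induction on subformulas, this three-variable sentence has properties (a) and (b).

Now replace unary atoms $Q(z)$ by binary atoms $Q'(z,z)$, and then each atom $P(z,z)$ by $\exists z'(z=z'\wedge P(z,z'))$. Write all quantifiers in terms of $\exists$. Working from the inside out, replace each subformula $\exists v\,\chi$ by a fresh atom $N$ in the two other variables, and add the universal closures of $\chi\to N$ and $\exists v(N\to\chi)$. What remains of the original sentence is quantifier-free, and we take its universal closure. Renaming variables gives a normal sentence. ∎

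#### Forcing straight lines

Valuations are arbitrary, so we need a formula that imposes some geometry on them. An **index** is a pair $i=(e,\pm)$ with $1\le e\le n$, and we write $x^i=\pm x_e$. For each of the $2n$ indices take letters $m_i$ and $u_i^d$, where $d\in\{1,3,5,7\}$. Put
$$\mathsf{All}=\bigwedge_jLm_j,\qquad\mathsf{All}_i=\bigwedge_{j\ne i}Lm_j.$$
Let $\mathsf{Frame}$ be the conjunction of $\mathsf{All}$ with the following formulas, for all $i$ and $d$:
$$K\Diamond(K\neg m_i\vee K\neg u_i^d),\tag{F1}$$
$$\boxtimes(\mathsf{All}\to Lu_i^d),\tag{F2}$$
$$\boxtimes\big(\mathsf{All}\wedge u_i^d\to\Diamond(\mathsf{All}_i\wedge Ku_i^d)\big).\tag{F3}$$

**Lemma 5.** *Suppose a range $U_0$ satisfies $\mathsf{Frame}$. Then there are a range $W\subseteq U_0$, a bijection $i\mapsto\ell_i$ from the indices to the $2n$ functions $\pm x_e$, and numbers $\alpha_i^d\in[-\infty,\infty)$ such that, for all $i$ and $d$,*
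$$W\cap v(u_i^d)=\{x\in W:\ell_i(x)<\alpha_i^d\}\neq W.$$

*Proof.* Let $F_j$ be the closure of $v(m_j)$. By (F1), no point of $U_0$ lies both in $F_i$ and in the closure of $v(u_i^d)$.

By a closed box we mean a product of compact intervals, possibly degenerate. Some closed box in $U_0$ meets every $F_j$. Among its closed sub-boxes with this property, choose $Z$ with the least sum of side lengths. It exists by compactness.

For each function $\ell=\pm x_e$, the *$\ell$-face* of $Z$ is the subset on which $\ell$ is maximal. There is an index $j(\ell)$ such that $Z\cap F_{j(\ell)}$ lies in this face. Indeed, if $\ell$ is constant on $Z$, any index will do. Otherwise, if every $F_j$ had a point in $Z$ off the face, we could move the face inward.

Fix $i,d$ and write $u=u_i^d$. For small $\delta>0$, enlarging $Z$ by $\delta$ on every side gives an open box inside $U_0$ that satisfies $\mathsf{All}$. By (F2) and (F3), it contains a range $V_\delta\subseteq v(u)$ meeting every $v(m_j)$ with $j\ne i$. If a point $x\in Z\cap v(u)$ is prescribed, we can also require $x\in V_\delta$. Let $\delta\to0$ along a sequence on which the endpoints of $V_\delta$ converge. The limit is a closed box $Z'\subseteq Z$ such that:

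- $Z'$ meets $F_j$ for every $j\neq i$, and contains $x$ if $x$ was prescribed;
- the interior of $Z'$ lies in $v(u)$;
- $Z'$ lies in the closure of $v(u)$, and so misses $F_i$.

In particular $Z'\ne Z$, so $Z'$ misses some $\ell$-face of $Z$. It therefore misses $F_{j(\ell)}$, which forces $j(\ell)=i$.

Thus every admissible choice of the function $\ell\mapsto j(\ell)$ is onto, and hence bijective. It follows that $Z$ is nondegenerate, since otherwise we could give two opposite faces the same index. Let $W$ be the interior of $Z$, and define $\ell_i$ by $j(\ell_i)=i$.

Now prescribe $x\in W\cap v(u)$. The box $Z'$ contains $x$ and meets the $\ell_j$-face for every $j\ne i$. So every $y\in W$ with $\ell_i(y)<\ell_i(x)$ is interior to $Z'$ and belongs to $v(u)$. Also $W\cap v(u)$ is open, because $x\in V_\delta\subseteq v(u)$. Hence this set has the required form. It is not all of $W$, since the closure of $W$ meets $F_i$. ∎

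#### The translation

Let $I=\{(1,+),(1,-)\}$, and define
$$\omega=\bigwedge_{i,d}u_i^d,\qquad \mathsf{big}_d=\bigwedge_iL\neg u_i^d,\qquad \mathsf{strip}_1=\bigwedge_{i\notin I}u_i^5,\qquad \mathsf{strip}_2=\bigwedge_{i\in I}u_i^5.$$
For $e\in\{1,2\}$, $i=(e,\pm)$ and $\rho\in\{4,6\}$, take a target letter $t_{i,\rho}$, a wall letter $w_i$, and a letter $q_e$. For each binary predicate $P$, including $=$, take a letter $p_P$, and another for its converse $\breve P$. Define
$$
\begin{aligned}
\mathsf{see}_{i,\rho}&=\Diamond(K\,\mathsf{strip}_e\wedge Lt_{i,\rho}\wedge K\neg w_i),\\
\mathsf{slot}_{e,\rho}&=\omega\wedge\neg\mathsf{see}_{(e,+),\rho}\wedge\neg\mathsf{see}_{(e,-),\rho},\\
\mathsf{tight}_{e,\rho}&=\neg\big(L(\mathsf{slot}_{e,\rho}\wedge q_e)\leftrightarrow L(\mathsf{slot}_{e,\rho}\wedge\neg q_e)\big),\\
\mathsf{read}_{\rho,\rho'}(P)&=\mathsf{big}_3\wedge\mathsf{tight}_{1,\rho}\wedge\mathsf{tight}_{2,\rho'}\wedge L(\mathsf{slot}_{1,\rho}\wedge\mathsf{slot}_{2,\rho'}\wedge p_P),\\
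\mathsf{ok}&=\mathsf{big}_5\wedge\mathsf{tight}_{1,6}\wedge\mathsf{tight}_{2,6}.
\end{aligned}
$$
In the intended planar model, a slot is the overlap of two shadows, and it is tight when it narrows to a line. Two tight slots cross at a single point, where the truth value of $P$ is stored.

Translate atoms by
$$
\begin{aligned}
P(v_1,v_2)^\circ&=\mathsf{read}_{6,6}(P),\\
P(v_3,v_2)^\circ&=\Diamond\big(K\,\mathsf{strip}_2\wedge\mathsf{read}_{4,6}(P)\wedge\mathsf{slot}_{1,4}\big),\\
P(v_1,v_3)^\circ&=\Diamond\big(K\,\mathsf{strip}_1\wedge\mathsf{read}_{6,4}(P)\wedge\Diamond(\mathsf{read}_{4,4}(=)\wedge\mathsf{slot}_{1,4})\big).
\end{aligned}
$$
For the three reversed argument orders, use the same formulas with $\breve P$ in place of $P$. Extend $^\circ$ to quantifier-free formulas by commuting with the Boolean connectives.

Let $\sigma$ be normal. Its **equality laws** are the following formulas, for each predicate $P$ of $\sigma$ (including $=$) and $\{i,j,l\}=\{1,2,3\}$:
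$$v_i=v_j\to v_j=v_i,$$
$$v_i=v_l\to\big(P(v_i,v_j)\leftrightarrow P(v_l,v_j)\big)\wedge\big(P(v_j,v_i)\leftrightarrow P(v_j,v_l)\big).$$
Write $\mathrm{Eq}$ for $\bigwedge_{i\ne j}v_i=v_j$. Let $\Theta_\sigma$ be the conjunction of:

- **(T1)** $L\omega\wedge K\big(\omega\to\Diamond(\mathsf{ok}\wedge\mathrm{Eq}^\circ)\big)$;
- **(T2)** $\boxtimes(\mathsf{ok}\wedge\omega\to\chi^\circ)$, for each equality law $\chi$ and each matrix $\chi$ of a $\forall\forall\forall$ conjunct of $\sigma$;
- **(T3)** $\boxtimes(\mathsf{ok}\to L(\omega\wedge\chi^\circ))$, where $\chi$ is $v_1=v_3$, or $v_2=v_3$, or the matrix of a $\forall\forall\exists$ conjunct of $\sigma$;
- **(T4)** $\boxtimes\big(\mathsf{ok}\wedge\omega\to((v_3<v_1)^\circ\leftrightarrow\mathsf{see}_{(1,-),6})\wedge((v_1<v_3)^\circ\leftrightarrow\mathsf{see}_{(1,+),6})\big)$.

Finally, put
$$\Phi_\sigma=\mathsf{Frame}\wedge\boxtimes(\mathsf{big}_7\to\Theta_\sigma).$$

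**Lemma 6.** *If $\sigma$ has a model whose order is isomorphic to $(\mathbb R,<)$, then $\Phi_\sigma$ is satisfiable in the box space.*

*Proof.* Take the model to have domain $(-1,1)$ with the usual order. We define a valuation under which $X$ satisfies $\Phi_\sigma$.

*The frame.* Let $v(u_i^d)=\{x:x^i<d\}$. Let $v(m_i)$ consist of the single point with $x^i=9$ and all other coordinates $0$. A range $U$ satisfying $\mathsf{All}$ contains $[-9,9]^n$, and $U\cap v(u_i^d)$ witnesses (F3). The other conjuncts of $\mathsf{Frame}$ are immediate. The formula $\omega$ defines $\Omega=(-1,1)^n$, and a range satisfies $\mathsf{big}_d$ iff it contains $[-d,d]^n$.

*The shadows.* For $i=(e,\pm)$ and $\{e,e'\}=\{1,2\}$, put
$$
\begin{aligned}
v(t_{i,\rho})&=\{y:y^i=\rho+a\text{ and }y_{e'}=a-2\text{ for some }a\in(-1,1)\},\\
v(w_i)&=\{y:y^i+y_{e'}\le-2\},\\
v(q_e)&=\{y:y_e\in\mathbb Q\},\\
v(p_P)&=\{y\in\Omega:P(y_1,y_2)\},
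\end{aligned}
$$
and likewise for converses. Let $U\supseteq[-3,3]^n$ be a range, let $h=\sup_{y\in U}y^i$, and let $x\in\Omega$. We claim that
$$(x,U)\models\mathsf{see}_{i,\rho}\quad\text{iff}\quad x^i>\rho-h.\tag{1}$$

Suppose a witnessing box contains $x$ and a target point with parameter $a$. Then $\rho+a<h$. Being a box, it also contains the point obtained from $x$ by changing coordinate $e'$ to $a-2$. That point is outside the wall, so $x^i+a>0$. Together these inequalities give $x^i>\rho-h$.

Conversely, if $x^i>\rho-h$, choose $a$ with $-x^i<a<\min(1,h-\rho)$. Take the target point with parameter $a$ that agrees with $x$ outside the first two coordinates. The closed box spanned by this point and $x$ lies in $U$ and in the open set defined by $\mathsf{strip}_e$. On this box $y^i+y_{e'}\ge x^i+a-2>-2$, so it misses the closed wall. A slightly larger open box is a witness. This proves (1).

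*The slots.* Let $(\alpha,\beta)$ be the $e$-th interval of $U$. By (1), $\mathsf{slot}_{e,\rho}$ holds at $(x,U)$ iff $x\in\Omega$ and
$$-\alpha-\rho\le x_e\le\rho-\beta.$$
The admissible values of $x_e$ form an interval, possibly empty. A nondegenerate interval contains both rationals and irrationals. So $U$ satisfies $\mathsf{tight}_{e,\rho}$ iff there is exactly one admissible value $s$, that is, iff
$$(\alpha,\beta)=J_\rho(s):=(-s-\rho,\,-s+\rho)\quad\text{for some }s\in(-1,1).$$
In that case the slot is $\{x\in\Omega:x_e=s\}$.

Consequently a range satisfies $\mathsf{read}_{\rho,\rho'}(P)$ iff it contains $[-3,3]^n$ and its first two intervals are $J_\rho(s)$ and $J_{\rho'}(t)$ for some $s,t$ with $P(s,t)$. Note that $J_\rho(s')\subseteq J_\rho(s)$ implies $s'=s$, and that
$$[-3,3]\subseteq J_4(s)\subseteq(-5,5),\qquad[-5,5]\subseteq J_6(s)\subseteq(-7,7).$$

*The atoms.* Let $U$ satisfy $\mathsf{ok}$, with first two intervals $J_6(s)$ and $J_6(t)$, and let $x\in\Omega$. We claim that
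$$(x,U)\models\chi^\circ\quad\text{iff}\quad\chi(s,t,x_1)\text{ holds in the model}.\tag{2}$$
It suffices to check the three displayed kinds of atom. The case $P(v_1,v_2)$ is immediate.

A witness for $P(v_3,v_2)^\circ$ must have second interval $J_6(t)$, because it lies in $U$. It must have first interval $J_4(x_1)$, because $x$ is in its slot. So $P(x_1,t)$ holds. Conversely, if $P(x_1,t)$ holds, shrinking the first interval of $U$ to $J_4(x_1)$ gives a witness.

An outer witness for $P(v_1,v_3)^\circ$ has first two intervals $J_6(s)$ and $J_4(t')$, where $P(s,t')$. An inner witness has first two intervals $J_4(x_1)$ and $J_4(t')$, where $x_1=t'$. So $P(s,x_1)$ holds. Conversely, if $P(s,x_1)$ holds, these intervals with $t'=x_1$, together with $(-4,4)$ in any further coordinates, give both witnesses. This proves (2).

Now consider any range containing $[-7,7]^n$. For $x\in\Omega$ it contains $J_6(x_1)^2\times(-6,6)^{n-2}$, which witnesses (T1). Conditions (T2) and (T3) follow from (2). By (1), in a range satisfying $\mathsf{ok}$ the formulas $\mathsf{see}_{(1,-),6}$ and $\mathsf{see}_{(1,+),6}$ say of $x\in\Omega$ that $x_1<s$ and $x_1>s$ respectively. Together with (2), this gives (T4). ∎

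In the other direction we know nothing about the targets and walls. We use only the straight boundaries supplied by Lemma 5. The recovery of a single domain from three sorts is a familiar device from algebraic logic (compare Maddux, 1980).

**Lemma 7.** *Suppose that $\sigma$ implies that $<$ is a linear order, and that $\Phi_\sigma$ is satisfiable in the box space. Then $\sigma$ has a model that is connected in its order topology.*

*Proof.* Take $W$, $\ell_i$ and $\alpha_i^d$ from Lemma 5. Then $W$ satisfies $\mathsf{big}_7$, and hence $\Theta_\sigma$. Let $\Omega$ be the set of points of $W$ satisfying $\omega$. By Lemma 5 and (T1), it is a nonempty open box.

*Three independent sorts.* Write $h_i(U)=\sup_U\ell_i$. A range $U\subseteq W$ satisfies $\mathsf{big}_5$ iff
$$\alpha_i^5<h_i(U)\le h_i(W)\quad\text{for all }i.$$
These $2n$ numbers determine $U$. They can be chosen independently within these bounds, and every resulting range contains $\Omega$. Write $U=U(a,b)$, where $a=(h_i(U))_{i\in I}$ and $b=(h_i(U))_{i\notin I}$.

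The part of $U(a,b)$ where $\mathsf{strip}_1$ holds is
$$\{y:\ell_i(y)<h_i(U)\text{ for }i\in I,\ \ \ell_i(y)<\alpha_i^5\text{ for }i\notin I\},$$
which depends only on $a$. Hence, for $x\in\Omega$, the truth of any formula $\Diamond(K\,\mathsf{strip}_1\wedge\psi)$ at $(x,U(a,b))$ depends only on $a$ and $x$. Likewise, with $\mathsf{strip}_2$ it depends only on $b$ and $x$.

It follows that $\mathsf{tight}_{1,6}$ depends only on $a$, and $\mathsf{tight}_{2,6}$ only on $b$. So the ranges in $W$ satisfying $\mathsf{ok}$ are exactly the $U(a,b)$ with $(a,b)$ in some product $A_1\times A_2$. This product is nonempty by (T1). Put $A_3=\Omega$.

Say that a triple $(a,b,x)\in A_1\times A_2\times A_3$ *verifies* $\chi$ if $(x,U(a,b))\models\chi^\circ$. Whether a triple verifies $P(v_i,v_j)$ depends only on its $i$-th and $j$-th entries. For $\{i,j\}=\{1,2\}$ this is because $\mathsf{read}$ is a range formula, and the other cases were just established. We thus obtain relations $P_{ij}\subseteq A_i\times A_j$. By (T2), every triple verifies the equality laws.

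*A single domain.* Let $D_0$ be the set of triples verifying $\mathrm{Eq}$. We claim that each projection $D_0\to A_i$ is onto. For $i=3$ this is (T1). Given $a\in A_1$, (T3) supplies $x$ such that $a$ and $x$ verify $v_1=v_3$. Choose $(a',b,x)\in D_0$. Then $(a,b,x)$ verifies $v_1=v_3$ and $v_3=v_2$, so it belongs to $D_0$ by the equality laws. The case $i=2$ is symmetric.

For $\mathbf d,\mathbf d'\in D_0$, the truth of $P_{ij}(d_i,d'_j)$ is independent of the pair $i\ne j$. To see this, let $l$ be the third index. Applying the equality laws to the triple with entries $d_i,d_l,d'_j$ lets us replace $i$ by $l$. Applying them to the triple with entries $d_i,d'_j,d'_l$ lets us replace $j$ by $l$. These moves connect all six pairs:
$$12,\ 32,\ 31,\ 21,\ 23,\ 13.$$
Define $P(\mathbf d,\mathbf d')$ to be this common truth value, treating $=$ for now as an ordinary predicate.

For quantifier-free $\chi$ in which no atom repeats a variable, we now have
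$$D_0\models\chi(\mathbf d,\mathbf d',\mathbf d'')\quad\text{iff}\quad(d_1,d'_2,d''_3)\text{ verifies }\chi.$$
By (T2), (T3) and the surjectivity of the third projection, $D_0$ satisfies $\sigma$ and the equality laws. The interpretation of $=$ is reflexive by the definition of $D_0$, so it is a congruence. The quotient $D$ is a model of $\sigma$ with true equality.

*Connectedness.* For $x\in\Omega$, let $\pi(x)\in D$ be the class of any triple in $D_0$ with third entry $x$. This is well defined: if $d_3=d'_3$, then $d_1$ and $d'_3$ verify $v_1=v_3$, so $\mathbf d$ and $\mathbf d'$ have the same class. Clearly $\pi$ is onto.

Fix $\mathbf d\in D_0$. By (T4),
$$\{x\in\Omega:\pi(x)<[\mathbf d]\}=\{x\in\Omega:(x,U(d_1,d_2))\models\mathsf{see}_{(1,-),6}\}.$$
This set is open, because $\mathsf{see}_{(1,-),6}$ is $\Diamond$ applied to a range formula and so defines a union of ranges. In the same way $\{x\in\Omega:\pi(x)>[\mathbf d]\}$ is open. Thus $\pi$ is continuous for the order topology on $D$. Since $\Omega$ is connected, so is $D$. ∎

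*Proof of Theorem 3.* A range in $\mathcal B_k$ is described by $2nk$ reals, and a primitive proposition by an $n$-ary relation on $\mathbb R$. Writing out the truth conditions turns the validity of a formula into a $\Pi^2_1$ statement. This gives the upper bound.

For the lower bound, take a $\Sigma^2_1$ statement. Let $\tau$ be the conjunction of its first-order part, the axioms of ordered fields, and the following axioms for the predicate $N$ that names $\mathbb N$:

- $N$ contains $0$ and no negative element;
- if $z\in N$, then $z+1\in N$ and no element of $N$ lies strictly between $z$ and $z+1$.

In $\mathbb R$ these axioms force $N=\mathbb N$. Obtain $\sigma$ from $\tau$ by Lemma 4.

If the statement is true, then $(\mathbb R,<)$ expands to a model of $\sigma$, and $\Phi_\sigma$ is satisfiable by Lemma 6. Conversely, if $\Phi_\sigma$ is satisfiable, Lemmas 7 and 4 give a model of $\tau$ that is connected in its order topology. A connected ordered field is Dedekind complete, and so is isomorphic to $\mathbb R$. Hence the statement is true.

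This proves the theorem for $k=1$. A satisfying valuation can be rescaled into a box $U_1\Subset X$, so Lemma 1 gives the result for all $k$. ∎

**Corollary 1.** *There is a formula of $\mathcal L$ that, provably in ZFC, is satisfiable in the space of open rectangles iff the continuum hypothesis holds.*

*Proof.* The continuum hypothesis holds iff $\mathbb R$ has a linear order $\prec$ in which every element has countably many predecessors. Equivalently, there are a linear order $\prec$ and a binary function $g$ such that
$$\forall x\forall y\,\big(y\prec x\to\exists m\in\mathbb N\ \,g(x,m)=y\big).$$
This is a $\Sigma^2_1$ statement, and the reduction above was carried out in ZFC. ∎

## 5 Discussion

Bjorndahl's case for closing the states of knowledge under unions is semantic: an announcement reveals that some suitable measurement was made, without revealing which. The results above add an independent reason. In a measurement space of dimension at least two, no effective proof system captures the laws of knowledge and effort. Allowing a bounded number of alternatives does not help, while allowing all finite unions gives topologic. Since boxes are already closed under nonempty finite intersections, unions alone account for the drop from $\Pi^2_1$-completeness to decidability.

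The results also separate the two notions of knowability. Bjorndahl observed that $\mathsf{int}$ and $\Diamond K$ disagree on Moore formulas, but on topological spaces effort can still be eliminated in favor of $\mathsf{int}$ (Baltag et al., 2017). On a measurement space of dimension at least two, the logic of $K$ and $\mathsf{int}$ is decidable and the logic of $K$ and $\Diamond K$ is not recursively enumerable. So on such a space there is no computable translation of $\mathcal L_{\Diamond K}$ into $\mathcal{EL}_{\mathsf{int}}$ that preserves and reflects validity.

Theorem 3 relies on the freedom to interpret primitive propositions by arbitrary sets. Theorems 1 and 2 do not. Their satisfying valuations use only open and closed sets, so restricting to Borel valuations does not restore axiomatizability.

Two questions remain open here. The proof of Theorem 3 depends on moving the sides of a box independently, and it does not determine the exact complexity for balls or for all convex sets. Nor do I know whether sharpenability can be dropped from Theorem 1. By Theorem 2, for a basis of bounded convex sets in $\mathbb R^n$, $n\ge2$, it is not needed when formulas are evaluated before the first measurement.

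## References

Baltag, A., Özgün, A., and Vargas Sandoval, A. L. (2017). Topo-logic as a dynamic-epistemic logic. In *Logic, Rationality, and Interaction (LORI 2017)*. Springer.

Bjorndahl, A. (2018). Topological subset space models for public announcements. In *Jaakko Hintikka on Knowledge and Game-Theoretical Semantics*. Springer. arXiv:1302.4009.

Burgess, J. P., and Gurevich, Y. (1985). The decision problem for linear temporal logic. *Notre Dame Journal of Formal Logic* 26, 115–128.

Collins, D. J., and Miller, C. F., III (1999). The word problem in groups of cohomological dimension 2. In *Groups St Andrews 1997 in Bath, I*. Cambridge University Press.

Dabrowski, A., Moss, L. S., and Parikh, R. (1996). Topological reasoning and the logic of knowledge. *Annals of Pure and Applied Logic* 78, 73–110.

van Ditmarsch, H., Knight, S., and Özgün, A. (2014). Arbitrary announcements on topological subset spaces. In *Multi-Agent Systems (EUMAS 2014)*. Springer.

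Georgatos, K. (1994). Knowledge theoretic properties of topological spaces. In *Knowledge Representation and Reasoning under Uncertainty*. Springer. Numbering as in arXiv:cs/0007037.

Halpern, J. Y., and Shoham, Y. (1991). A propositional modal logic of time intervals. *Journal of the ACM* 38, 935–962.

Hertling, P., and Krommes, G. (2019). EXPSPACE-completeness of the logics K4×S5 and S4×S5 and the logic of subset spaces, Parts 1 and 2. arXiv:1908.03501 and arXiv:1908.03509.

Kontchakov, R., Nenov, Y., Pratt-Hartmann, I., and Zakharyaschev, M. (2013). Topological logics with connectedness over Euclidean spaces. *ACM Transactions on Computational Logic* 14(2). arXiv:1110.4034.

Lutz, C., and Wolter, F. (2006). Modal logics of topological relations. *Logical Methods in Computer Science* 2(2).

Maddux, R. (1980). The equational theory of CA₃ is undecidable. *Journal of Symbolic Logic* 45, 311–316.

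McKinsey, J. C. C., and Tarski, A. (1944). The algebra of topology. *Annals of Mathematics* 45, 141–191.

Moss, L. S., and Parikh, R. (1992). Topological reasoning and the logic of knowledge. In *Proceedings of TARK 1992*, 95–105.

Shehtman, V. (1999). "Everywhere" and "here". *Journal of Applied Non-Classical Logics* 9, 369–379.

Tarski, A., and Givant, S. (1987). *A Formalization of Set Theory without Variables*. American Mathematical Society.

Wáng, Y. N., and Ågotnes, T. (2013). Subset space public announcement logic. In *Logic and Its Applications (ICLA 2013)*. Springer.

Weiss, M. A., and Parikh, R. (2002). Completeness of certain bimodal logics for subset spaces. *Studia Logica* 71, 1–30.
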